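\documentclass[aps,pre,onecolumn,11pt]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\BX}{\bm{X}}
\newcommand{\BF}{\bm{F}}
\newcommand{\BB}{\bm{B}}
\newcommand{\BZ}{\bm{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pv}{\operatorname{p.v.}}

\begin{document}

\title{Instantaneous Coupling of Scalar Outputs Realizes Every Smooth Phase Coupling Function in Central Pattern Generators of Generic Analytic Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study which phase coupling functions of first-order phase reduction can be realized in a central pattern generator (CPG) network whose identical units interact only through an instantaneous function of two scalar outputs, applied to a single input.
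The unit is a real-analytic limit-cycle oscillator whose output has a unique, nondegenerate highest peak in each cycle.
Under an explicit generic condition at this peak, we prove that every smooth phase coupling function is realized exactly, without measuring the phase and without time delays.
For outputs with exactly two critical points, both nondegenerate, we give the complete list of exceptional units.
Among them, only two kinds lose infinitely many dimensions, and these realize exactly the odd or exactly the even functions.
The FitzHugh-Nagumo oscillator coupled through its voltage variable is not exceptional whenever its limit cycle is exponentially stable.
In the phase equations of a connected network of such units, any gait can be made almost globally attracting by weighting two fixed coupling functions.
\end{abstract}

\maketitle


\section{Introduction}

The gaits of legged animals are produced by neuronal circuits called \textit{central pattern generators} (CPGs), and networks of coupled limit-cycle oscillators play the same role in legged robots~\cite{Ijspeert}.
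When the coupling is weak, phase reduction describes each connection by one periodic function of a phase difference, the \textit{phase coupling function} (PCF)~\cite{Kuramoto,Hoppensteadt,Nakao}.
The PCFs decide which gaits exist and which are stable~\cite{Aminzare}, and suitable PCFs produce a wide variety of prescribed collective states~\cite{Orosz}.
The design of a CPG therefore rests on an inverse problem: given an oscillator, which PCFs can be obtained from the couplings that are physically available?

Namura and Nakao~\cite{NamuraCPG} designed a hexapod CPG whose phase dynamics do not depend on the oscillator used as its unit.
Their coupling, taken from Ref.~\cite{NamuraOpt}, yields any PCF.
It is, however, a function of the asymptotic phases of both units, and it acts along the phase sensitivity function (PSF), so that in general the whole state has to be both measured and driven.
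The extensions to many-body interactions~\cite{NamuraHigher} and to the whole basin of the limit cycle~\cite{YawataGlobal} also use the phases.

When only one variable is observed, the existing methods use its history.
Synchronization engineering~\cite{Kiss,Kori} feeds back a polynomial in delayed outputs of the sender.
It prescribes finitely many harmonics of the PCF, and it cannot produce those that are absent from the PSF, such as the even harmonics for the van der Pol oscillator~\cite{Kori}.
Delay coordinates have been used to estimate the phase~\cite{YawataPartial}, and delays have been proposed for removing the even part of the PCF in oscillator Ising machines~\cite{Cheng}.
In contrast, a fast synapse, a gap junction, or a resistive circuit element senses only the present values of two voltages and injects one current.
A voltage takes almost each of its values at least twice per cycle, so such an element cannot determine either phase.
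To our knowledge, the set of PCFs produced by this class of couplings has not been determined.

In this study, we show that the missing information generically causes no loss at all.
For a real-analytic unit whose output has a unique nondegenerate highest peak, a generic condition on four numbers at that peak ensures that every smooth PCF is realized exactly (Theorem~\ref{thm:generic}).
The output may have any number of lower peaks, as in a bursting neuron.
For outputs with one maximum and one minimum per cycle, as assumed in Ref.~\cite{NamuraCPG}, and with no degenerate critical point, we find a necessary and sufficient condition (Theorem~\ref{thm:class}).
The odd and even PCFs, between which the network of Ref.~\cite{NamuraCPG} switches, appear in this class as the only realizable sets of infinite codimension.

This paper is organized as follows.
Section~\ref{sec:model} introduces the network and states the two theorems.
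Section~\ref{sec:methods} constructs the couplings and contains the main proofs.
Section~\ref{sec:results} applies the theorems to the FitzHugh-Nagumo oscillator and to gait transitions, and Sec.~\ref{sec:conclusions} concludes.
Appendix~\ref{sec:exceptions} treats the exceptional units and completes the proof of Theorem~\ref{thm:class}.


\section{CPG Network}
\label{sec:model}

\subsection{Phase dynamics under output coupling}

We consider finitely many identical units
\begin{align}
\label{eq:model}
\dot{\BX}_{i} = \BF(\BX_{i}) + \varepsilon \BB(\BX_{i}) \sum_{j} h_{ij}\bigl(O(\BX_{i}),O(\BX_{j})\bigr),
\end{align}
where $\BX_{i} \in \RR^{N}$, the scalar function $O$ is the output, the vector field $\BB$ is the direction of the input, and $0 < \varepsilon \ll 1$.
The unit $(\BF,\BB,O)$ is given, and only the functions $h_{ij} \in C^{\infty}(\RR^{2})$ can be designed.
The system $\dot{\BX} = \BF(\BX)$ has an exponentially stable limit cycle $\BX_{0}(\psi)$ of frequency $\omega$ with PSF $\BZ(\psi)$, where $\psi \in \TT = \RR/2\pi\mathbb{Z}$.
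We define the waveform and the phase response by
\begin{align}
x(\psi) = O(\BX_{0}(\psi)), \qquad z(\psi) = \BZ(\psi) \cdot \BB(\BX_{0}(\psi)).
\end{align}

Phase reduction and averaging~\cite{Kuramoto,Hoppensteadt,Nakao} give, to first order in $\varepsilon$,
\begin{align}
\label{eq:phase}
\dot{\theta}_{i} = \omega + \varepsilon \sum_{j} \Gamma_{ij}(\theta_{i} - \theta_{j}), \qquad \Gamma_{ij} = \calL h_{ij},
\end{align}
where
\begin{align}
\label{eq:L}
\calL h(\varphi) = \avg{z(\psi)\, h\bigl(x(\psi),x(\psi - \varphi)\bigr)}
\end{align}
and $\avg{\cdot}$ is the mean over $\psi \in \TT$.
Let $\calR = \calL\, C^{\infty}(\RR^{2})$ be the space of realizable PCFs.
We call the unit \textit{universal} if $\calR = C^{\infty}(\TT)$.
Throughout the paper we assume the following.
\begin{itemize}
\item[(H)] The functions $x$ and $z$ are real-analytic, and $z \not\equiv 0$. The global maximum of $x$ is attained at only one phase, chosen as $\psi = 0$, and $x''(0) < 0$.
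\end{itemize}
Analyticity holds whenever $\BF$, $\BB$, and $O$ are analytic near the limit cycle.

\subsection{Symmetry of the waveform}

For $u_{0}$ slightly below $x(0)$, the set $J = \{ x > u_{0} \}$ is an interval around $0$, and each $\psi \in J \setminus \{0\}$ shares its output with exactly one other phase $\sigma(\psi)$.
By the analytic Morse lemma, $\sigma$ extends to an analytic involution of $J$ with $\sigma(0) = 0$.
We often write $\sigma\psi$ for $\sigma(\psi)$, and we have
\begin{align}
x \circ \sigma = x, \qquad s := -\sigma' > 0, \qquad s(0) = 1, \qquad s \circ \sigma = 1/s.
\end{align}
The waveform $x$ is even if and only if $\sigma\psi = -\psi$, that is, if and only if $s$ is constant.

We call $x$ \textit{single-peaked} if it has exactly two critical points and both are nondegenerate.
In this case we take $J = \TT$, so that $\sigma$ exchanges the rising and falling parts of the cycle and $\avg{s} = 1$.

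\subsection{Realizable phase coupling functions}

\begin{theorem}
\label{thm:generic}
Assume \textup{(H)} and $x'''(0)\, z(0) \neq 0$. If
\begin{align}
\nu = \frac{3\, x''(0)\, z'(0)}{x'''(0)\, z(0)}
\end{align}
is neither zero nor a positive odd integer, then the unit is universal.
\end{theorem}

\begin{theorem}
\label{thm:class}
Assume \textup{(H)}, and let $x$ be single-peaked.
The unit is universal if and only if none of the following holds:
\begin{itemize}
\item[\textup{(i)}] $z \circ \sigma = z$;
\item[\textup{(ii)}] $\sigma' \cdot (z \circ \sigma) = z$;
\item[\textup{(iii)}] $z \circ \sigma = -z$ or $\sigma' \cdot (z \circ \sigma) = -z$, and $\sigma'$ has period $2\pi/m$ for some integer $m \geq 3$;
\item[\textup{(iv)}] $z \circ \sigma = -z$, and $\cot(m\psi/2) + \cot(m\sigma(\psi)/2)$ is constant for $m = 1$ or $m = 2$;
\item[\textup{(v)}] $x$ is even, and $z(\psi)\cos(k\psi + \gamma)$ is odd for some integer $k \geq 1$ and some $\gamma \in \RR$.
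\end{itemize}
If $x$ is even and $z$ is even \textup{(}odd\textup{)}, then $\calR$ is the space of all smooth even \textup{(}odd\textup{)} functions.
In every other case, $\calR$ is closed and of finite codimension in $C^{\infty}(\TT)$.
\end{theorem}

Condition (i) says that $z$ is a function of the output, and (ii) says that $z$ is the derivative of such a function along the cycle.
For example, the Stuart-Landau oscillator with $x = \cos\psi$ and $z = -\sin\psi - c\cos\psi$ is universal when the shear $c$ is nonzero, and it realizes exactly the odd PCFs when $c = 0$.


\section{Realization methods}
\label{sec:methods}

We call a real distribution $\mu$ on $\TT$ a \textit{constraint} if it annihilates $\calR$, and we denote the space of constraints by $\calN$.
For a waveform that is not even, we first realize every PCF that satisfies the constraints.
We then determine the possible singularities of a constraint, and finally exclude its analytic part.
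The letters $a$ and $b$ denote the phases of the receiver and the sender.

\subsection{Construction of the coupling functions}

A value $u$ of $x$ is called \textit{good} if it is a regular value and the slopes of $x$ at the phases where $x = u$ are pairwise different.
If two inverse branches of $x$ had equal slopes on an interval, their constant difference would be a period of $x$ by analyticity, contrary to (H).
Hence the good values form an open set that misses only countably many values of $x$.
Near a phase $b$ with good output, we denote by $r_{0}(b) = b, r_{1}(b), \dots$ the phases with the same output.
They are analytic in $b$, and the derivatives $r_{j}' = x'/(x' \circ r_{j})$ are pairwise different.

\begin{lemma}
\label{lem:fredholm}
If $x$ is not even, then $\calN$ is finite-dimensional, and $\calR$ consists of all smooth functions annihilated by $\calN$.
\end{lemma}

\begin{proof}
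Since $s$ is not constant and $s \circ \sigma = 1/s$, there are $\lambda \in (0,1)$ and an open interval $I \subset J$ on which $x' \neq 0$ and $s \geq 1/\lambda$.
Let $\xi \geq 0$ be a nonzero smooth function with compact support in $I$.
The phases with $z \neq 0$ and good output are open and dense.
By compactness of $\TT$, there is thus a smooth $\zeta \geq 0$, compactly supported in the good values, such that
\[
D(\varphi) = \avg{z(\psi)^{2}\, \zeta(x(\psi))\, \xi(\psi - \varphi)} > 0 \quad \text{for all } \varphi.
\]
For a function $g$ on $\TT$, we define the coupling
\begin{align}
\label{eq:S}
Sg(u,v) = \zeta(u) \sum_{a:\, x(a) = u}\ \sum_{b:\, x(b) = v} \frac{z(a)\, \xi(b)\, g(a - b)}{D(a - b)},
\end{align}
which is as smooth as $g$.
This is the coupling of Refs.~\cite{NamuraCPG,NamuraOpt}, switched on only on the steeper flank of the sender and summed over all phases compatible with the two outputs.

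In $\calL Sg(\varphi)$, the term with $a = \psi$ and $b = \psi - \varphi$ equals $g(\varphi)$.
Thus $\calL S = 1 + K$, where, after a partition of unity, $Kg$ is a finite sum of integrals
$\int A(\psi,\varphi)\, g(\tau(\psi,\varphi))\, d\psi$
with smooth amplitudes $A$.
They are of two kinds.
\begin{itemize}
\item $\tau = r_{j}(\psi) - \psi + \varphi$ with $j \neq 0$. Here $\partial_{\psi}\tau \neq 0$, and taking $\tau$ as the integration variable gives an operator with a smooth kernel.
\item $\tau = r_{j}(\psi) - \sigma(\psi - \varphi)$ with $\psi - \varphi \in \sigma(I)$. Here $|\partial_{\varphi}\tau| = s(\psi - \varphi) \leq \lambda$.
\end{itemize}
Differentiating $k$ times, we obtain
\[
\| (Kg)^{(k)} \|_{\infty} \leq C\lambda^{k} \| g^{(k)} \|_{\infty} + C_{k} \| g \|_{C^{k-1}},
\]
with $C$ independent of $k$.
Choose $k_{0} \geq 1$ with $C\lambda^{k_{0}} \leq 1/2$.
For $k \geq k_{0}$ and $0 \leq t \leq 1$,
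\[
\| g \|_{C^{k}} \leq C_{k}' \bigl( \| (1 + tK) g \|_{C^{k}} + \| g \|_{C^{k-1}} \bigr).
\]
Since the embedding $C^{k} \subset C^{k-1}$ is compact, $1 + tK$ has closed range and finite-dimensional kernel in $C^{k}(\TT)$.
The index of such operators is locally constant~\cite[Ch.~IV, Sec.~5]{Kato}, so $1 + K$ is Fredholm of index zero.

As $k$ increases, the kernel of $1 + K$ can only shrink, and the annihilator of its range, viewed as a space of distributions, can only grow.
Their dimensions are equal, so both are independent of $k \geq k_{0}$.
Denote the annihilator by $\calN_{0}$.
If a smooth $\Gamma$ is annihilated by $\calN_{0}$, then $g + Kg = \Gamma$ is solvable in every $C^{k}$.
The solutions differ by elements of the common kernel, which are smooth, so $g$ is smooth and $\Gamma = \calL Sg \in \calR$.
Hence $\calR$ contains the common kernel of the finite-dimensional space $\calN_{0}$.
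It is therefore the common kernel of a subspace of $\calN_{0}$, and this subspace is $\calN$.
\end{proof}

\subsection{Singularities of the constraints}

A constraint $\mu$ satisfies $\iint z(a)\, \mu(a - b)\, h(x(a),x(b))\, da\, db = 0$ for all $h$.
Localizing $h$ and changing variables on each branch, we find
\begin{align}
\label{eq:many}
\sum_{j} |r_{j}'(b)| \bigl[ z(a)\, \mu(a - r_{j}(b)) + s(a)\, z(\sigma a)\, \mu(\sigma a - r_{j}(b)) \bigr] = 0
\end{align}
in the sense of distributions, wherever $a \in J$, $x'(a) \neq 0$, and $x(b)$ is good.
For $b \in J$, this reads
\begin{align}
\label{eq:four}
\begin{gathered}
z(a)\, \tilde{\mu}(a,b) + s(a)\, z(\sigma a)\, \tilde{\mu}(\sigma a,b) = 0, \\
\tilde{\mu}(a,b) := \mu(a - b) + s(b)\, \mu(a - \sigma b).
\end{gathered}
\end{align}
Where its terms are continuous, Eq.~\eqref{eq:four} also holds at the critical phases.

The next proof uses analytic wave front sets, as in the study of Radon transforms~\cite{Boman}.
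We need two facts~\cite[Secs.~8.4 and 8.5]{Hormander}.
A distribution is analytic near a point if and only if its analytic wave front set is empty over that point.
If $\tau$ is a real-valued analytic submersion, the analytic wave front set of an analytic multiple of $\mu \circ \tau$ contains only multiples of $d\tau$.

\begin{lemma}
\label{lem:sing}
Suppose that $x$ is not even and that $\mu \in \calN$ is not analytic at $\varphi_{0}$.
\begin{itemize}
\item[\textup{(a)}] There are unique $k \in \{0,1\}$ and $\eta \in \{-1,1\}$ such that $(\sigma')^{1-k} \cdot (z \circ \sigma) = \eta z$ on $J$.
\item[\textup{(b)}] If $x$ is single-peaked, then $s(\psi + \varphi_{0}) \equiv s(\psi)$.
If in addition $\eta = -1$ and $\varphi_{0} \in \{0,\pi\}$, then $\mu$ \textup{(}for $k = 0$\textup{)} or its primitive \textup{(}for $k = 1$\textup{)} is, near $\varphi_{0}$, a constant multiple of $\pv (\varphi - \varphi_{0})^{-1}$ plus an analytic function.
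\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: the singularity has one partner.}
Choose an interval of $a \in J$ on which $x'(a)\, z(a)\, z(\sigma a)\, \sigma''(a) \neq 0$ and $x(a - \varphi_{0})$ is good.
Shrink it so that each function $r_{j}'(a - \varphi_{0}) - \sigma'(a)$ vanishes either identically or nowhere.
The first alternative holds for at most one $j$.

At a point $(a,a - \varphi_{0})$, the arguments of $\mu$ in Eq.~\eqref{eq:many} have differentials $da - r_{j}'\, db$ and $\sigma'\, da - r_{j}'\, db$.
The sum of the terms whose differential is parallel to $da - db$ equals minus the sum of the others, so it is analytic by the two facts above.
The term $z(a)\mu(a - b)$ alone is not analytic.
Hence there is exactly one further such term, and it has $r_{j}(b) = \sigma(b + \varphi_{0}) - \varphi_{1}$ for a constant $\varphi_{1}$.
Put
\[
t = a - b - \varphi_{0}, \qquad \tau = \sigma(a) - \sigma(a - t), \qquad R = s \cdot (z \circ \sigma)/z,
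\]
and let $M_{0}$ and $M_{1}$ be local primitives of $\mu(\varphi_{0} + \cdot)$ and $\mu(\varphi_{1} + \cdot)$.
We have shown that
\begin{align}
\label{eq:pair}
\partial_{t} \bigl[ M_{0}(t) - R(a)\, M_{1}(\tau) \bigr] \quad \text{is analytic in $(a,t)$ near $t = 0$.}
\end{align}

\textit{Step 2: a differential equation for the singularity.}
Let $\mathfrak{m}$ be the class of $M_{1}$ among germs of distributions at $0$ modulo analytic germs.
By Eq.~\eqref{eq:pair}, $\mathfrak{m} \neq 0$.
Since $\partial_{t}\tau \neq 0$, the bracket in Eq.~\eqref{eq:pair} depends smoothly on $a$ as a distribution in $t$.
We differentiate in $a$, then fix $a$ and use $\tau$ as the variable.
With $\ell = \sigma''/\sigma' = s'/s$, Taylor expansion gives
\[
\partial_{a}\tau = \ell(a)\, \tau\, U_{a}(\tau), \qquad U_{a}(0) = 1, \qquad U_{a}'(0) = -\frac{\ell'(a)}{2\sigma'(a)\ell(a)},
\]
where $U_{a}$ is analytic. Therefore
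\begin{align}
\label{eq:euler}
\Bigl( \tau\partial_{\tau} + \frac{k(a)}{U_{a}(\tau)} \Bigr) \mathfrak{m} = 0, \qquad k(a) = \frac{R'(a)}{R(a)\ell(a)}.
\end{align}
Subtracting this equation for two values of $a$ gives an analytic function that annihilates $\mathfrak{m}$, and such a function vanishes at $\tau = 0$.
Thus $k$ is constant, and $R$ is a constant multiple of $s^{k}$ on $J$ by analytic continuation.
Since $R \cdot (R \circ \sigma) = 1$, we have $R = \pm s^{k}$.

\textit{Step 3: $k$ is $0$ or $1$.}
We first show that $U_{a}'(0)$ is not constant.
Otherwise $\ell' = c\sigma''$ on $J$ for a constant $c$, and hence $\log s = c\sigma + c_{*}\psi$ near $0$.
Since $s \circ \sigma = 1/s$ and $s$ is not constant, $c_{*} = -c \neq 0$.
One more integration gives $e^{-c\sigma} + e^{-c\psi} = 2$.
By analyticity,
\[
x(\psi) = x\bigl( -c^{-1}\log(2 - e^{-c\psi}) \bigr)
\]
on the whole half-line $c\psi > -\log 2$.
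Then the nonconstant periodic function $x$ has a limit as $c\psi \to \infty$, which is impossible.

If $k \neq 0$, subtracting Eq.~\eqref{eq:euler} for two values of $a$ with different $U_{a}'(0)$ gives $\tau\mathfrak{m} = 0$.
Then $\tau\partial_{\tau}\mathfrak{m} = -\mathfrak{m}$, and Eq.~\eqref{eq:euler} gives $k = 1$.
This proves (a); the pair $(k,\eta)$ is unique because $s$ is not constant.

\textit{Step 4: the form of the singularity.}
We have found that $\tau M_{1}'$ is analytic if $k = 0$, and that $\tau M_{1}$ is analytic if $k = 1$.
Hence $M_{1}'$ or $M_{1}$, respectively, has the singular part $p\,\delta(\tau) + q \pv \tau^{-1}$ with constants $p,q$.
Since $\tau = -s(a)t + O(t^{2})$, Eq.~\eqref{eq:pair} shows that $M_{0}'$ or $M_{0}$ has the singular part $\eta\,(p\,\delta(t) - q \pv t^{-1})$.

If $x$ is single-peaked, then $r_{j} = \sigma$, so that $\sigma(b + \varphi_{0}) = \sigma(b) + \varphi_{1}$ for all $b$.
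Thus $s(b + \varphi_{0}) \equiv s(b)$, and $\varphi_{1} = -\varphi_{0}$ because $\avg{s} = 1$.
For $\varphi_{0} \in \{0,\pi\}$ the two singular parts coincide, and $\eta = -1$ forces $p = 0$.
\end{proof}

\subsection{Generic waveforms}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Expanding $x \circ \sigma = x$ gives
\begin{align}
\label{eq:kappa}
\sigma(\psi) = -\psi + \kappa\psi^{2} + O(\psi^{3}), \qquad \kappa = -\frac{x'''(0)}{3x''(0)}.
\end{align}
Here $\kappa \neq 0$, so $x$ is not even, and by Lemma~\ref{lem:fredholm} it suffices to show that every $\mu \in \calN$ is zero.
We normalize $z(0) = 1$, so that $z'(0) = -\nu\kappa$.

Since $z(0) \neq 0$, the relation in Lemma~\ref{lem:sing}(a) can only be $z \circ \sigma = z$ or $s \cdot (z \circ \sigma) = z$.
Differentiation at $0$ gives $\nu = 0$ or $\nu = 1$, respectively.
Both are excluded, so $\mu$ is analytic on $\TT$.

Suppose $\mu \neq 0$, and let $f(b) = \int_{0}^{b} \mu(-t)\, dt$.
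Integrating Eq.~\eqref{eq:four} from $b = 0$ shows that, for each small $a$, the function
\[
b \mapsto z(a)\, f(b - a) + s(a)\, z(\sigma a)\, f(b - \sigma a)
\]
is $\sigma$-invariant near $0$.
Setting $a = 0$ shows that $f$ is invariant.
Since $s(a)z(\sigma a) = 1 + (\nu - 2)\kappa a + O(a^{2})$, the coefficient of $a^{2}$ is $f'' + (2\nu - 3)\kappa f'$ plus a multiple of $f$.
Hence $f'' + (2\nu - 3)\kappa f'$ is also invariant.

By Eq.~\eqref{eq:kappa}, every nonzero invariant analytic germ is a multiple of $b^{2n} - n\kappa b^{2n+1} + \cdots$ for some $n \geq 0$.
For $f$ we have $n \geq 1$, and up to the same factor,
\[
f'' + (2\nu - 3)\kappa f' = 2n(2n - 1)\, b^{2n-2} + 2n\kappa \bigl[ 2\nu - 3 - n(2n + 1) \bigr] b^{2n-1} + \cdots.
\]
Invariance of this germ requires $2\nu - 3 - n(2n + 1) = -(n - 1)(2n - 1)$, that is, $\nu = 2n + 1$.
This is excluded, so $\mu = 0$.
\end{proof}

\subsection{Rigidity for single-peaked waveforms}

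The local calculation above leaves open the exceptional values of $\nu$ and the case $x'''(0)z(0) = 0$.
For single-peaked waveforms we replace it by a global argument, in which the graph of $\sigma$ is continued to complex phases.
We use the fact that a nonconstant holomorphic function on an irreducible complex analytic set is an open map~\cite{Chirka}.

For a real-analytic function $w \not\equiv 0$ on $\TT$, let $W_{w}$ be the complex vector space of $2\pi$-periodic functions $g$, meromorphic near $\RR$, such that
\begin{align}
\label{eq:W}
wg + s \cdot \bigl( (wg) \circ \sigma \bigr) = 0.
\end{align}
It is closed under $g \mapsto \bar{g}$, where $\bar{g}(a) = \overline{g(\bar{a})}$.

\begin{lemma}
\label{lem:rigid}
Let $x$ be single-peaked and not even.
Let $Q = P + n$, where $n$ is real-analytic on $\TT$ and
\begin{align}
\label{eq:P}
P(\varphi) = c_{0}\cot(\varphi/2) - c_{1}\tan(\varphi/2), \qquad c_{0},c_{1} \in \RR.
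\end{align}
If $Q(\cdot - b) - Q(\cdot - \sigma b) \in W_{w}$ for every real $b$, then $n$ is constant.
\end{lemma}

\begin{proof}
Suppose that $n = \sum_{k} n_{k}e^{ik\varphi}$ is not constant.
Define $\rho \in (0,\infty]$ by $\limsup_{k \to \infty} |n_{k}|^{1/k} = e^{-\rho}$.
Since $n_{-k} = \overline{n_{k}}$, the function $n$ is holomorphic for $|\im\varphi| < \rho$.

\textit{Step 1: an analytic set.}
For $(b,\tilde{b}) \in (\mathbb{C}/2\pi\mathbb{Z})^{2}$, write $\beta = \im b$ and $\tilde{\beta} = \im\tilde{b}$.
Let $\Omega$ be the domain $|\beta|,|\tilde{\beta}| < \rho$, with the additional restriction $\beta > 0 > \tilde{\beta}$ if $P \neq 0$.
For $(b,\tilde{b}) \in \Omega$, the function
\[
G(a) = Q(a - b) - Q(a - \tilde{b})
\]
is analytic on $\RR$.
We write $G = G^{P} + G^{n}$ according to $Q = P + n$.
The condition $G \in W_{w}$ is a family of holomorphic equations in $(b,\tilde{b})$, one for each real $a$, so it defines an analytic subset of $\Omega$.
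By analytic continuation of the hypothesis, this subset contains the connected curve of pairs $(b,\sigma b)$ with small $\beta > 0$.
Let $\Sigma$ be an irreducible component containing this curve.

On the curve, $\beta + \tilde{\beta} = [1 - s(\operatorname{Re} b)]\beta + O(\beta^{2})$, which is positive somewhere.
We can thus fix $y \in (0,\rho)$ such that $\Sigma^{+} = \Sigma \cap \{ \beta + \tilde{\beta} > y \}$ is nonempty.
The functions $e^{i(b \pm \tilde{b})}$ are nonconstant on $\Sigma$ and therefore open.
In particular, $\beta + \tilde{\beta}$ has no maximum on $\Sigma$.
We obtain a contradiction by showing that $\Sigma^{+}$ is relatively compact in $\Omega$.

By openness, the points with $\beta \neq \tilde{\beta}$ are dense in $\Sigma^{+}$, so it suffices to consider these.
Exchanging $b$ and $\tilde{b}$ if necessary, which only changes the sign of $G$, we may assume $\beta > \tilde{\beta}$.
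Then $\beta > |\tilde{\beta}|$.

\textit{Step 2: a uniform strip.}
Since $y < \rho$ and $y - \tilde{\beta} < \beta < \rho$, the function $G^{n}$ is holomorphic for $0 \leq \im a < y$.
So is $G^{P}$, because $P \neq 0$ implies $\tilde{\beta} < 0$ and $\beta > y$.
As $\sigma' < 0$ on $\RR$, there is $\delta \in (0,y)$, independent of $(b,\tilde{b})$, with the following properties:
on $-\delta \leq \im a < 0$, the functions $\sigma$, $w$, and $w \circ \sigma$ are holomorphic, $w \neq 0$, and $0 < \im\sigma(a) < y$.
The formula
\begin{align}
\label{eq:reflect}
G(a) = -\frac{s(a)\, w(\sigma a)}{w(a)}\, G(\sigma a)
\end{align}
then continues $G$ holomorphically down to $\im a = -\delta$.

If $P \neq 0$, we claim that $\tilde{\beta} \leq -\delta$.
Otherwise the identity $n(a - b) = G(a) + Q(a - \tilde{b}) - P(a - b)$ continues $n$ meromorphically down to $\im\varphi > -\beta - \delta$, with a pole at $\tilde{b} - b + \varphi_{*}$, where $\varphi_{*}$ is a fixed pole of $P$.
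The same holds at all nearby points of $\Sigma$, where $\tilde{b} - b$ fills an open set.
This is impossible because poles are isolated.
It remains to bound $\beta$ by a constant smaller than $\rho$.

\textit{Step 3: $\rho < \infty$.}
By Step 2, $G^{n} = G - G^{P}$ is holomorphic for $-\delta < \im a \leq 0$.
Its Fourier coefficients are
\begin{align}
\label{eq:fourier}
G^{n}_{k} = n_{k} \bigl( e^{-ikb} - e^{-ik\tilde{b}} \bigr).
\end{align}
Since $\beta > \tilde{\beta}$, we get $e^{\beta - \rho} = \limsup_{k \to \infty} |G^{n}_{k}|^{1/k} \leq e^{-\delta}$.
Thus $\beta \leq \rho - \delta$.

\textit{Step 4: $\rho = \infty$.}
Suppose that $\beta \to \infty$ along a sequence of such points, and put $g = G^{n}/\| G^{n} \|_{L^{2}}$.
By Eq.~\eqref{eq:fourier}, $g_{0} = 0$ and
\begin{align}
\label{eq:balance}
|g_{-k}| = e^{-k(\beta + \tilde{\beta})} |g_{k}| \qquad (k > 0).
\end{align}
Hence the entire functions $g$ are uniformly bounded on closed substrips of $0 < \im a < y$.
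If $P \neq 0$, then $\| G^{n} \|_{L^{2}} \to \infty$, while $G^{P}$ stays bounded on $-\delta/2 \leq \im a \leq y$.
In either case, $G/\| G^{n} \|_{L^{2}} - g$ tends to zero uniformly on this strip.
Equation~\eqref{eq:reflect} now bounds $g$ on the line $\im a = -\delta/2$, and the maximum principle bounds it on $-\delta/2 \leq \im a \leq y/2$.
Along a subsequence, $g$ converges near $\RR$ to a holomorphic $g^{*} \in W_{w}$ of norm one, and $\beta + \tilde{\beta} \to Y \in [y,\infty]$.

If $Y = \infty$, then $g^{*}$ has only positive frequencies by Eq.~\eqref{eq:balance}.
If $Y < \infty$, then $\tilde{\beta} \to -\infty$, and Eq.~\eqref{eq:fourier} shows that $g_{k} \to 0$ whenever $n_{l} \neq 0$ for some $l > k > 0$.
Thus $n$ has a highest harmonic $d$, and $g^{*} = A_{+}e^{ida} + A_{-}e^{-ida}$ with $|A_{-}| < |A_{+}|$.
Combining $g^{*}$ with its conjugate gives $e^{ida} \in W_{w}$.

In both cases, $W_{w}$ contains a nonzero function $f(a) = \Phi(e^{ia})$, where $\Phi$ is holomorphic near the closed unit disc and $\Phi(0) = 0$.
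The quotient $f/\bar{f}$ is an analytic map of $\TT$ to the unit circle.
Its degree is twice the number of zeros of $\Phi$ in the open disc plus the number on the circle, so it is positive.
By Eq.~\eqref{eq:W}, however, $f/\bar{f}$ is invariant under the orientation-reversing map $\sigma$, so its degree is zero.
This contradiction shows that $\beta$ is bounded, which completes the proof.
\end{proof}

\subsection{Classification of single-peaked units}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Appendix~\ref{sec:exceptions} shows that each of (i)--(iv) prevents universality, and it proves the theorem for even $x$.
Let $x$ be not even.
The statement on the codimension is Lemma~\ref{lem:fredholm}.
We assume that (i)--(iv) fail and show that every $\mu \in \calN$ is zero.

If $h$ depends only on its first argument, then $\calL h$ is the constant $\frac{1}{2}\avg{(z + s \cdot (z \circ \sigma))\, h(x)}$.
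Since (ii) fails, this is nonzero for some $h$.
Thus $\mu$ has mean zero and has a periodic primitive $M$.
For any $Q$, we write $G_{b}(a) = Q(a - b) - Q(a - \sigma b)$, so that
\begin{align}
\label{eq:dG}
G_{0} = 0, \qquad -\partial_{b}G_{b}(a) = Q'(a - b) + s(b)\, Q'(a - \sigma b).
\end{align}

If $\mu$ is analytic, we take $Q = M$.
Equations~\eqref{eq:four} and \eqref{eq:dG} give $G_{b} \in W_{z}$, and Lemma~\ref{lem:rigid} with $P = 0$ gives $\mu = 0$.

Suppose that $\mu$ is not analytic, and apply Lemma~\ref{lem:sing}.
Since (i) and (ii) fail, $\eta = -1$.
Since (iii) fails, the finite group of periods of $s$ is contained in $\{0,\pi\}$.
Put $Q = \mu$ if $k = 0$, and $Q = M$ if $k = 1$.
Then $Q$ is the principal value of $P + n$, with $n$ analytic and $P \neq 0$ as in Eq.~\eqref{eq:P}.
Equation~\eqref{eq:four} becomes an identity of meromorphic functions,
\begin{align}
\label{eq:cases}
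\tilde{\mu}(a,b) = -\tilde{\mu}(\sigma a,b) \quad (k = 0), \qquad
\tilde{\mu}(a,b) = s(a)\, \tilde{\mu}(\sigma a,b) \quad (k = 1).
\end{align}
For $k = 0$ we differentiate it in $a$.
In both cases, Eq.~\eqref{eq:dG} then gives $G_{b} = s \cdot (G_{b} \circ \sigma)$.
This means $G_{b} \in W_{w}$ for $w(\psi) = \sin(\psi - \sigma\psi)$, since $w \circ \sigma = -w$.
By Lemma~\ref{lem:rigid}, $n$ is constant.

If $k = 0$, then $n = 0$ because $\mu$ has mean zero.
Setting $b = 0$ in Eq.~\eqref{eq:cases} gives $P(\sigma a) = -P(a) = P(-a)$.
As $P$ has a simple pole or a simple zero at $0$, it is injective there.
Hence $\sigma a = -a$, a contradiction.

If $k = 1$, setting $b = 0$ shows that $P + P \circ \sigma$ is constant.
For $c_{1} = 0$ this is (iv) with $m = 1$, and for $c_{0} = c_{1}$ it is (iv) with $m = 2$.
In the remaining case $\mu$ is singular at $\pi$, so $\sigma(a + \pi) = \sigma(a) - \pi$.
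The function $P(a) - P(a + \pi) = 2(c_{0} - c_{1})/\sin a$ then has the same property as $P$, so that
\[
\frac{1}{\sin a} + \frac{1}{\sin\sigma(a)} = C.
\]
Both terms have the range $\RR \setminus (-1,1)$, which forces $C = 0$ and again $\sigma a = -a$.
Every case is contradictory, so $\calN = \{0\}$, and the unit is universal by Lemma~\ref{lem:fredholm}.
\end{proof}


\section{Results for Gait Control}
\label{sec:results}

\subsection{FitzHugh-Nagumo CPG model}

The unit used in Ref.~\cite{NamuraCPG} is the FitzHugh-Nagumo (FHN) oscillator.
Up to a rescaling of time, which changes neither $x(\psi)$ nor $z(\psi)$, it is
\begin{align}
\label{eq:fhn}
\dot{x} = f(x) - y, \qquad \dot{y} = c(x + b), \qquad f(x) = x - ax^{3}.
\end{align}
In this subsection $a,c > 0$ and $b \in \RR$ are parameters.
The case $b = 0$ is the van der Pol oscillator.
Although the waveform and the PSF are not known in closed form, Theorem~\ref{thm:class} can be applied without numerical computation.

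\begin{proposition}
\label{prop:fhn}
Whenever Eq.~\eqref{eq:fhn} has an exponentially stable limit cycle, the unit with output $x$ and with the input added to $\dot{x}$ is universal.
\end{proposition}

\begin{proof}
The cycle surrounds the unique equilibrium, which divides the line $x = -b$ into two transversal half-lines.
Each is crossed exactly once, so $x + b$ has two zeros per cycle.
At a critical point of $x$ we have $\ddot{x} = -c(x + b) \neq 0$.
Thus all critical points with $x > -b$ are nondegenerate maxima and all those with $x < -b$ are nondegenerate minima, so $x$ is single-peaked.

The PSF $\BZ = (z,w)$ satisfies the adjoint equation and the normalization
\begin{align}
\label{eq:adjoint}
\dot{z} = -f'(x)z - cw, \qquad \dot{w} = z, \qquad z\dot{x} + c(x + b)w = \omega.
\end{align}
At the two phases with $x = -b$, which are exchanged by $\sigma$, we have $z\dot{x} = \omega$, so $z$ takes nonzero values of opposite signs.
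This excludes $z \circ \sigma = z$ and $\sigma' \cdot (z \circ \sigma) = -z$.

Exponential stability gives $\oint f'(x)\, dt < 0$.
Since $f'$ is concave, it cannot vanish at both extreme values of $x$.
We place the origin of time at an extremum where $f' \neq 0$.
There $\dddot{x} = f'\ddot{x}$, so $\sigma(t) = -t + \kappa t^{2} + \cdots$ with $\kappa = -f'/3 \neq 0$, as in Eq.~\eqref{eq:kappa}.
In particular, $x$ is not even.

Either of the relations $z \circ \sigma = -z$ and $\sigma' \cdot (z \circ \sigma) = z$ forces $z = 0$ at this extremum.
At second order, they give $\ddot{z} = -\kappa\dot{z}$ and $\ddot{z} = -3\kappa\dot{z}$, respectively.
But for $z = \dot{x} = 0$, Eq.~\eqref{eq:adjoint} gives $\dot{z} = -cw \neq 0$ and $\ddot{z} = -f'\dot{z} = 3\kappa\dot{z}$.
Hence both relations fail, and none of (i)--(v) holds.
\end{proof}

\subsection{Gait transitions}

By Proposition~\ref{prop:fhn}, all PCFs of the hexapod network in Ref.~\cite{NamuraCPG} can be realized with the same FHN units coupled through $x$ alone.
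Its averaged phase equations, including their transitions between the wave, tetrapod, and tripod gaits, are then reproduced exactly.
More generally, we call a phase pattern $\theta^{*}$, taken modulo a common shift, a gait.
Standard arguments give the following consequences for the phase differences in Eq.~\eqref{eq:phase}.

\begin{corollary}
\textup{(a)} For a universal unit, there are two fixed functions $h_{\mathrm{s}}$ and $h_{\mathrm{c}}$ with the following property.
On any connected undirected graph, any gait can be made exponentially stable and attracting for almost all initial phases, by taking each $h_{ij}$ to be a linear combination of $h_{\mathrm{s}}$ and $h_{\mathrm{c}}$.

\textup{(b)} If $x$ is even and $z$ is odd, then for any couplings, a gait with a phase difference outside $\{0,\pi\}$ attracts at most half of the initial phases in measure. This includes the wave and tetrapod gaits.

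\textup{(c)} If $x$ and $z$ are even, then for any couplings between two or more units, no gait with all phase differences in $\{0,\pi\}$ is asymptotically stable. This includes the tripod gait.
\end{corollary}

\begin{proof}
(a) Choose $\calL h_{\mathrm{s}} = \sin$ and $\calL h_{\mathrm{c}} = \cos$.
Realize $\Gamma_{ij}(\varphi) = -\sin(\varphi - \theta_{i}^{*} + \theta_{j}^{*})$ in both directions on the edges of a spanning tree, and zero on the other edges.
The deviations $\delta_{i} = \theta_{i} - \theta_{i}^{*} - \omega t$ follow the gradient descent of $\varepsilon\sum_{\{i,j\}} [1 - \cos(\delta_{i} - \delta_{j})]$, summed over the tree.
The differences along its edges are coordinates on the torus of gaits.
In these coordinates the critical points are nondegenerate, and the target is the only local minimum.
The stable manifolds of the others have measure zero.

(b) Substituting $\psi \to -\psi$ in Eq.~\eqref{eq:L} shows that all PCFs are odd.
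Negating the phase differences is therefore a symmetry.
It maps the basin of the gait onto the disjoint basin of the reversed gait, preserving measure.

(c) All PCFs are even, so negating the phase differences reverses time, as noted in Ref.~\cite{Ashwin}.
An equilibrium fixed by this reversal would be asymptotically stable in both directions of time, which is impossible.
\end{proof}


\section{Conclusions}
\label{sec:conclusions}

We showed that, for generic real-analytic oscillators, an instantaneous function of two scalar outputs gives the same freedom in the PCF as a coupling that knows both phases.
For single-peaked analytic waveforms we found all exceptions, and we showed that the voltage-coupled FHN oscillator is not among them.
For a universal unit, every design based on smooth pairwise PCFs thus carries over to single-input, single-output coupling at the level of the first-order phase equations.

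Several questions remain.
We gave no bound on the size of the coupling that realizes a given PCF, and this size limits the range of $\varepsilon$ in which phase reduction is accurate.
For waveforms with several peaks, Theorem~\ref{thm:generic} is only a sufficient condition.
Finally, we allowed arbitrary smooth functions $h$, and it would be useful to know which PCFs remain when $h$ is restricted to a few conductance-based synapses.


\appendix

\section{Exceptional units}
\label{sec:exceptions}

Here $x$ is single-peaked, $\Gamma = \calL h$, and $H(a,b) = h(x(a),x(b))$.
The function $H$ is $\sigma$-invariant in each variable.

\subsection{Conditions (i)--(iii)}

Let $s(\psi + \varphi_{0}) \equiv s(\psi)$, so that $\sigma(\psi) + \varphi_{0} = \sigma(\psi - \varphi_{0})$.
Substituting $\psi \to \sigma\psi$ in Eq.~\eqref{eq:L} and in its derivative, and using $(\partial_{2}H)(a,\sigma b) = -\partial_{2}H(a,b)/s(b)$, we obtain
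\begin{align}
\Gamma(-\varphi_{0}) &= \avg{s(\psi)\, z(\sigma\psi)\, H(\psi,\psi - \varphi_{0})}, \\
\Gamma'(-\varphi_{0}) &= \avg{z(\sigma\psi)\, \partial_{2}H(\psi,\psi - \varphi_{0})}.
\end{align}
Therefore $\sigma' \cdot (z \circ \sigma) = \eta z$ implies $\Gamma(-\varphi_{0}) = -\eta\Gamma(\varphi_{0})$, and $z \circ \sigma = \eta z$ implies $\Gamma'(-\varphi_{0}) = -\eta\Gamma'(\varphi_{0})$.
With $\varphi_{0} = 0$, condition (i) forces $\Gamma'(0) = 0$ and condition (ii) forces $\Gamma(0) = 0$.
With $\varphi_{0} = 2\pi/m$, condition (iii) forces $\Gamma$ or $\Gamma'$ to take equal values at the two distinct points $\pm 2\pi/m$.

\subsection{Condition (iv)}

Let $q(\psi) = \cot(m\psi/2)$.
Since $q + q \circ \sigma$ is constant, the measure
\[
\frac{da\, db}{\sin^{2}(m(a - b)/2)} = \frac{4}{m^{2}}\, \frac{q'(a)\, q'(b)\, da\, db}{(q(a) - q(b))^{2}}
\]
is invariant under $(a,b) \mapsto (\sigma a,\sigma b)$.
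This is the classical M\"obius invariance of the Douglas integral.

For a product $h = h_{1}(u)h_{2}(v)$, put $f_{1} = z\, h_{1}(x)$ and $f_{2} = h_{2}(x)$, so that $f_{1} \circ \sigma = -f_{1}$ and $f_{2} \circ \sigma = f_{2}$.
If $m = 2$, then $\sigma$ commutes with the shift by $\pi$ on $\TT$, and we replace $f_{1}$ and $f_{2}$ by their averages over this shift.
This preserves both relations and the Fourier coefficients $\Gamma_{mj}$ of $\Gamma(\varphi) = \avg{f_{1}(\psi)f_{2}(\psi - \varphi)}$.
The convergent integral
\[
\iint \frac{(f_{1}(a) - f_{1}(b))(f_{2}(a) - f_{2}(b))}{\sin^{2}(m(a - b)/2)}\, da\, db = 16\pi^{2} \sum_{j \in \mathbb{Z}} |j|\, \Gamma_{mj}
\]
changes sign under the substitution, so it vanishes.
Products span a dense subspace of $C^{\infty}(\RR^{2})$, so $\sum_{j} |j|\, \Gamma_{mj} = 0$ for all $\Gamma \in \calR$.
In particular, $\cos m\varphi$ is not realizable.

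\subsection{Even waveforms}

Let $x$ be even, and let $z_{\mathrm{e}}$ and $z_{\mathrm{o}}$ be the even and odd parts of $z$.
Each of (i)--(iv) then says that $z$ is even or that it is odd.
A smooth even function is a smooth function of the square of its argument, also in the presence of parameters~\cite{Whitney}.
Applying this at the two extrema shows that $H$ ranges over all smooth functions on $\TT^{2}$ that are even in each variable.
Writing $H = \sum_{k \geq 0} H_{k}(a)\cos kb$ with even $H_{k}$, we have
\begin{align}
\begin{gathered}
\Gamma(\varphi) = \sum_{k \geq 0} \bigl[ \avg{H_{k}u_{k}}\cos k\varphi + \avg{H_{k}v_{k}}\sin k\varphi \bigr], \\
u_{k} = z_{\mathrm{e}}\cos k\psi, \qquad v_{k} = z_{\mathrm{o}}\sin k\psi.
\end{gathered}
\end{align}
The functions $u_{k}$ and $v_{k}$ are even, and their Gram matrix tends to $\frac{1}{2}\operatorname{diag}(\avg{z_{\mathrm{e}}^{2}},\avg{z_{\mathrm{o}}^{2}})$ as $k \to \infty$.
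If each harmonic of a smooth target is attainable separately, we choose $H_{k}$ in the span of $u_{k}$ and $v_{k}$.
The coefficients then decay faster than any power of $k$, so $H$ is smooth and the target is realized.

If $z_{\mathrm{o}} = 0$ or $z_{\mathrm{e}} = 0$, this gives exactly the even or exactly the odd functions.
Otherwise the mean is attainable, and the $k$th harmonic with $k \geq 1$ is unrestricted unless $u_{k}$ and $v_{k}$ are linearly dependent.
Since $u_{k}\cos\gamma - v_{k}\sin\gamma$ is the even part of $z\cos(k\psi + \gamma)$, dependence is condition (v).
It makes $z_{\mathrm{e}}/z_{\mathrm{o}}$ a nonzero multiple of $\tan k\psi$, so it occurs for at most one $k$, and $\calR$ then has codimension one.
This completes the proof of Theorem~\ref{thm:class}.


\begin{thebibliography}{99}

\bibitem{Ijspeert}
A.~J. Ijspeert, Central pattern generators for locomotion control in animals and robots: A review, Neural Networks \textbf{21}, 642 (2008).

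\bibitem{Kuramoto}
Y. Kuramoto, \textit{Chemical Oscillations, Waves, and Turbulence} (Springer, 1984).

\bibitem{Hoppensteadt}
F.~C. Hoppensteadt and E.~M. Izhikevich, \textit{Weakly Connected Neural Networks} (Springer, 1997).

\bibitem{Nakao}
H. Nakao, Phase reduction approach to synchronisation of nonlinear oscillators, Contemp. Phys. \textbf{57}, 188 (2016).

\bibitem{Aminzare}
Z. Aminzare, V. Srivastava, and P. Holmes, Gait transitions in a phase oscillator model of an insect central pattern generator, SIAM J. Appl. Dyn. Syst. \textbf{17}, 626 (2018).

\bibitem{Orosz}
G. Orosz, J. Moehlis, and P. Ashwin, Designing the dynamics of globally coupled oscillators, Prog. Theor. Phys. \textbf{122}, 611 (2009).

\bibitem{NamuraCPG}
N. Namura and H. Nakao, A central pattern generator network for simple control of gait transitions in hexapod robots based on phase reduction, Nonlinear Dyn. \textbf{113}, 10105 (2025); arXiv:2404.17139.

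\bibitem{NamuraOpt}
N. Namura and H. Nakao, Optimal coupling functions for fast and global synchronization of weakly coupled limit-cycle oscillators, Chaos Solitons Fractals \textbf{185}, 115080 (2024).

\bibitem{NamuraHigher}
N. Namura, R. Muolo, and H. Nakao, Optimal interaction functions realizing higher-order Kuramoto dynamics with arbitrary limit-cycle oscillators, arXiv:2510.14501.

\bibitem{YawataGlobal}
K. Yawata and H. Nakao, Global phase synchronization decoupled from amplitude dynamics, arXiv:2601.01919.

\bibitem{Kiss}
I.~Z. Kiss, C.~G. Rusin, H. Kori, and J.~L. Hudson, Engineering complex dynamical structures: Sequential patterns and desynchronization, Science \textbf{316}, 1886 (2007).

\bibitem{Kori}
H. Kori, C.~G. Rusin, I.~Z. Kiss, and J.~L. Hudson, Synchronization engineering: Theoretical framework and application to dynamical clustering, Chaos \textbf{18}, 026111 (2008).

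\bibitem{YawataPartial}
K. Yawata, N. Namura, Y. Kato, and H. Nakao, Data-driven phase control for limit-cycle oscillators under partial observation, arXiv:2508.16957.

\bibitem{Cheng}
Y. Cheng, L. Dai, M.~R. Stan, and Z. Lin, Delayed coupling restores Ising phase dynamics in physical oscillator networks, arXiv:2607.16634.

\bibitem{Kato}
T. Kato, \textit{Perturbation Theory for Linear Operators}, 2nd ed. (Springer, 1976).

\bibitem{Boman}
J. Boman and E.~T. Quinto, Support theorems for real-analytic Radon transforms, Duke Math. J. \textbf{55}, 943 (1987).

\bibitem{Hormander}
L. H\"ormander, \textit{The Analysis of Linear Partial Differential Operators I}, 2nd ed. (Springer, 1990).

\bibitem{Chirka}
E.~M. Chirka, \textit{Complex Analytic Sets} (Kluwer, 1989).

\bibitem{Ashwin}
P. Ashwin, C. Bick, and O. Burylko, Identical phase oscillator networks: Bifurcations, symmetry and reversibility for generalized coupling, Front. Appl. Math. Stat. \textbf{2}, 7 (2016).

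\bibitem{Whitney}
H. Whitney, Differentiable even functions, Duke Math. J. \textbf{10}, 159 (1943).

\end{thebibliography}

\end{document}
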